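\documentclass[12pt]{article}
\usepackage{amssymb, amsthm, amsmath, booktabs}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\sc Minimax L-Estimation of Population Quantiles Under Ranked Set Sampling With Unknown Ranking Errors}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Ranked set sampling (RSS) and the averaging of order statistics both improve on the usual sample quantile. We determine how much can be gained by using them together. For a population that is smooth near the target quantile, we find the minimax mean squared error from a balanced ranked set sample, up to constants that do not depend on the set size, the number of cycles or the distribution of the ranking errors. A single L-estimator with a data-driven bandwidth attains this risk without knowledge of the ranking quality. With $n$ measurements, set size $k$, a distribution function with $s$ derivatives and a normal-error concomitant of correlation $\rho$, the risk has order $\min\{\tau/n,(\tau^2/n)^{2s/(2s+1)}\}$, where $\tau^2=k^{-1}+1-\rho^2$. Thus L-estimation can change the rate of convergence under RSS, which it cannot do under simple random sampling. The lower bounds rest on an explicit information bound for an arbitrary concomitant. It shows that the variance of a pooled sample average never exceeds the information bound by more than the sharp factor $1.2984\ldots$, whatever the set size and the ranking quality.
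\end{abstract}
\noindent{\bf Keywords:} Imperfect ranking; information bound; L-statistics; minimax risk; population quantiles; ranked set sampling.

\section{Introduction}\label{sec1}

Many environmental and medical decisions depend on whether a percentile of a costly assay lies above a threshold. If units can be put in rough order before any of them is assayed, ranked set sampling (RSS) turns that order into precision. The design is due to \citet{mcintyre}. Its basic theory was given by \citet{takahasi}, and was extended to ranking errors and concomitant variables by \citet{dell} and \citet{stokes77}. A general account is in \citet{cbs}.

Quantiles have been studied under RSS through the pooled empirical quantile \citep{chen}, the ordered ranked set sample \citep{bala} and optimal allocation \citep{zhu}. Under perfect ranking, \citet{huang} proved that the nonparametric maximum likelihood estimator of \citet{kvam} is efficient, and described its covariance through an integral equation. \citet{dz} compared three estimators of the distribution function and found the advantage of their likelihood estimator over a moment estimator to be bounded and usually small. The large-sample results in this literature keep the set size fixed.

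A second source of precision is to average neighbouring order statistics. Kernel methods for RSS quantiles were considered by \citet{eft}. More recently, \citet{jzm} constructed RSS versions of the Stigler and Harrell--Davis L-estimators. They obtained the root-$n$ rate for their component estimators at a fixed set size, reported sizeable gains in simulations, and raised the question of how ranking and weighting interact. Three problems lie behind that question. How accurately can a quantile be estimated from a ranked set sample by any method? Can an L-estimator reach that accuracy when the ranking quality is unknown? Is the benefit of weighting ever more than a lower-order correction? We know of no published lower bound for the quantile problem that is uniform in the set size and the ranking errors.

We answer all three questions, the first two up to constant factors. Let $\Delta$ be the distance between two independent measurements with the same judgment rank, and let $\mathcal E$ be the event that the interval between them comes within unit distance of the target. If the distribution function has $s$ derivatives near the target, our main result (Theorem~\ref{thm:minimax}) is that the minimax mean squared error has the order of
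\[
\min_{0<h\le1}\Bigl\{h^{2s}+\frac1n\,\E\Bigl[\one_{\mathcal E}\min\Bigl(1,\Delta,\frac{\Delta^2}{h}\Bigr)\Bigr]\Bigr\}.
\]
This holds uniformly over balanced designs and over a class of ranking mechanisms that includes additive errors with any distribution. One L-estimator attains it in all these cases.

The sections that follow are arranged in this way. Section~\ref{sec2} fixes the notation for RSS, and Section~\ref{sec3} recalls kernel L-estimators under simple random sampling (SRS). Section~\ref{sec4} proves a sharp bound on the information lost by pooling, constructs the estimator and establishes its minimax property. Section~\ref{sec5} evaluates the risk in standard ranking models and compares it with that of the empirical quantile. Section~\ref{sec6} discusses the scope of the results.

\section{Ranked Set Sampling}\label{sec2}

A unit is a pair $Z=(X,Y)$ with law $P$. The response $Y$ has a continuous CDF $F$ and quantile function $Q$, and the target is $\zeta_p=Q(p)$ for a fixed $p\in(0,1)$. Units are ranked by the concomitant $X$, which may be a recorded covariate or a judge's latent assessment. We assume that $X$ has a continuous CDF $G$, and put $U=G(X)$ and $T=F(Y)$. Perfect ranking is the case $X=Y$.

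In a set of $k\ge2$ independent units, the one with the $r$th smallest $X$ has law
\begin{equation}\label{eq:stratum}
dP_{[r]}=\beta_r(U)\,dP,\qquad \beta_r(u)=k\binom{k-1}{r-1}u^{r-1}(1-u)^{k-r}.
\end{equation}
A balanced ranked set sample with $m\ge2$ cycles consists of $n=mk$ independent units $Z_{[r]j}\sim P_{[r]}$, for $r=1,\ldots,k$ and $j=1,\ldots,m$. In our lower bounds an estimator may use the rank labels and both coordinates of all measured units. The stratum CDFs of $Y$ satisfy
\begin{equation}\label{eq:consistent}
\frac1k\sum_{r=1}^kF_{[r]}=F .
\end{equation}
Any ranking with this property is called consistent, whether or not it comes from a concomitant. We write $Y^*_{(1)}\le\cdots\le Y^*_{(n)}$ for the pooled ordered responses and $\widehat F_n$ for their empirical CDF.

Choose a rank uniformly at random and draw $Z$ and $Z'$ independently from that stratum. We call $(Z,Z')$ a pair of \emph{twins}. The pair is exchangeable and each member has law $P$. For $\varphi\in L^2(P)$, the pooled average $n^{-1}\sum_{r,j}\varphi(Z_{[r]j})$ is unbiased for $\E\varphi(Z)$ and has variance $V_P(\varphi)/n$, where
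\begin{equation}\label{eq:V}
V_P(\varphi)=\frac1k\sum_{r=1}^k\Var\,\varphi(Z_{[r]1})=\frac12\,\E\{\varphi(Z)-\varphi(Z')\}^2 .
\end{equation}

\section{Kernel L-Estimators Under SRS}\label{sec3}

Fix an integer $s\ge2$. Let $K$ be a continuously differentiable function on $\mathbb R$ that vanishes outside $[-1/2,1/2]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j<s$. Put $K_h(t)=K(t/h)/h$. The kernel quantile estimator \citep{parzen} gives the $i$th order statistic the weight
\begin{equation}\label{eq:weights}
\omega_{n,i}(h)=\int_{(i-1)/n}^{i/n}K_h(v-p)\,dv .
\end{equation}
The estimator of \citet{hd} behaves like a Gaussian-kernel version with $h$ of order $n^{-1/2}$ \citep{sm}.

Under SRS these estimators improve on the sample quantile only at second order \citep{falk,sm}. Their leading term is the average of a step function smoothed over a width $h$, and smoothing barely changes the variance of a step function. Formula~\eqref{eq:V} suggests why RSS may be different. If twins are typically a distance $\tau$ apart, a sharp step has $V_P$ of order $\tau$, whereas a step smoothed over a width $h\gg\tau$ has $V_P$ of order $\tau^2/h$. The next section shows that this gain can be realized and that no estimator gains more in order.

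\section{RSS-Based L-Estimators and Their Minimax Risk}\label{sec4}

\subsection{The information lost by pooling}

An L-estimator of the pooled sample ignores the rank labels when it assigns weights. We first bound the cost of doing so.

A \emph{perturbation} of $P$ is a signed measure $\mu=aP$ with $a\in L^2(P)$ and $\E a=0$. Put $A(u)=\E[a\one\{U\le u\}]$. If $a$ is bounded and $\theta$ is small, stratum $r$ of the population $P+\theta\mu$ has $P$-density $(1+\theta a)\beta_r(U+\theta A(U))$. Its score at $\theta=0$ is
\[
a(Z)+A(U)\,\frac{r-1-(k-1)U}{U(1-U)} .
\]
When $r$ is uniform, $r-1$ given $Z$ is Binomial$(k-1,U)$ by \eqref{eq:stratum}. The Fisher information in the labelled sample is therefore $nI_P(\mu)$, where
\begin{equation}\label{eq:I}
I_P(\mu)=\int\Bigl(\frac{d\mu}{dP}\Bigr)^2dP+(k-1)\int\frac{\mu(X\le x)^2}{G(x)\{1-G(x)\}}\,dG(x).
\end{equation}
For parametric models with perfect ranking this decomposition is well known \citep{stokes95,cbs}. We use \eqref{eq:I} as the definition of $I_P$ for all perturbations. The information bound for estimating $\E\varphi(Z)$ is
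\[
W_P(\varphi)=\sup\Bigl\{\Bigl(\int\varphi\,d\mu\Bigr)^2:\ I_P(\mu)\le1\Bigr\}.
\]
Let $L_0,L_1,\ldots$ be the orthonormal Legendre polynomials on $[0,1]$, and define
\[
x_j=\frac{j(j+1)}{k-1},\qquad \lambda_j=\prod_{i=1}^j\frac{k-i}{k+i},\qquad
\kappa_k=\max_{j\ge1}\,(1-\lambda_j)\Bigl(1+\frac1{x_j}\Bigr),
\]
\[
\kappa=\max_{x>0}\,(1-e^{-x})\Bigl(1+\frac1x\Bigr)=1.2984\ldots .
\]

\begin{theorem}\label{thm:info}
Let $k\ge2$, let $P$ be any law with $G$ continuous, and let $\varphi\in L^2(P)$. With $\varphi_j=\E[\varphi(Z)L_j(U)]$,
\begin{equation}\label{eq:W}
W_P(\varphi)=\E\,\Var(\varphi\mid U)+\sum_{j\ge1}\frac{x_j}{1+x_j}\,\varphi_j^2,
\end{equation}
and
\[
W_P(\varphi)\le V_P(\varphi)\le\kappa_kW_P(\varphi)\le\kappa\, W_P(\varphi).
\]
The constant $\kappa_k$ is attained for every $P$, and $\kappa_k\to\kappa$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Legendre's equation gives $\int_0^uL_j=-u(1-u)L_j'(u)/\{j(j+1)\}$ for $j\ge1$, and $\int_0^1u(1-u)L_i'L_j'\,du=j(j+1)\one\{i=j\}$. Hence, with $a_j=\E[aL_j(U)]$,
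\[
I_P(aP)=\E\,\Var(a\mid U)+\sum_{j\ge1}(1+1/x_j)\,a_j^2 .
\]
Since $\E[a\varphi]=\E\,\mathrm{Cov}(a,\varphi\mid U)+\sum_{j\ge1}a_j\varphi_j$, the Cauchy--Schwarz inequality and its equality case give \eqref{eq:W}. They also give the dual formula
\begin{equation}\label{eq:dual}
I_P(\mu)=\sup\Bigl\{\Bigl(\int\varphi\,d\mu\Bigr)^2:\ W_P(\varphi)\le1\Bigr\}.
\end{equation}

Let $\mathcal Bg=k^{-1}\sum_r\beta_r\int_0^1\beta_rg$ and $\bar\varphi(u)=\E[\varphi\mid U=u]$, so that $V_P(\varphi)=\E\varphi^2-\int_0^1\bar\varphi\,\mathcal B\bar\varphi$. We have
\[
\int_0^1u^j\beta_r(u)\,du=\frac{r(r+1)\cdots(r+j-1)}{(k+1)\cdots(k+j)} .
\]
By the binomial factorial moments, $\mathcal B$ maps $u^j$ to $\lambda_ju^j$ plus terms of lower degree. As $\mathcal B$ is self-adjoint, $\mathcal BL_j=\lambda_jL_j$, and so
\begin{equation}\label{eq:Vspec}
V_P(\varphi)=\E\,\Var(\varphi\mid U)+\sum_{j\ge1}(1-\lambda_j)\,\varphi_j^2 .
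\end{equation}
For $j\ge k$ we have $\lambda_j=0$. For $j<k$ we have $1/\lambda_j=\prod_{i\le j}\{1+2i/(k-i)\}\ge1+x_j$. Comparing \eqref{eq:W} with \eqref{eq:Vspec} gives $W_P\le V_P\le\kappa_kW_P$, with equality on the right for a suitable $\varphi=L_j(U)$.

It remains to compare $\kappa_k$ with $\kappa$. If $x_j\ge7/2$, then $1+1/x_j\le9/7<\kappa$. Otherwise put $J=j(j+1)$. Since $j^2\le J-1$,
\[
(k-1)J+6j^2\le\tfrac72(k-1)(k+5)-6<6k^2 .
\]
In particular $j<k$. Using $\operatorname{artanh}z\le z+z^3/\{3(1-z^2)\}$ for $0\le z<1$, we get
\[
-\log\lambda_j=\sum_{i=1}^j2\operatorname{artanh}\frac ik
\le\frac Jk+\frac{J^2}{6k(k^2-j^2)}\le\frac Jk+\frac J{k(k-1)}=x_j .
\]
Thus $1-\lambda_j\le1-e^{-x_j}$, and $\kappa_k\le\kappa$. Finally, $-\log\lambda_j\ge j(j+1)/k$ for all $j$, and as $k\to\infty$ we can choose $j$ so that $x_j$ tends to any given positive number. Hence $\kappa_k\to\kappa$.
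\end{proof}

\begin{remark}
The operator $\mathcal B$ is the Bernstein--Durrmeyer operator, whose spectrum was found by \citet{derriennic}. The comparison of $V_P$ with $W_P$ is akin to the strong converse inequalities for that operator \citep{cdi}.
\end{remark}

\begin{corollary}\label{cor:fixed}
Fix $k$ and let $m\to\infty$. Suppose that $F$ has a density $f$ that is positive and continuous at $\zeta_p$. If an estimator of $\zeta_p$ is regular along all paths $(1+\theta a)P$ with $a$ bounded, then its asymptotic efficiency relative to the pooled empirical quantile is at most $\kappa_k$.
\end{corollary}

\begin{proof}
Let $\varphi=\one\{Y\le\zeta_p\}$. The cycles are i.i.d., each path is differentiable in quadratic mean, and $\zeta_p$ has derivative $-\E[a\varphi]/f(\zeta_p)$ along it. By the convolution theorem \citep[Theorem 25.20]{vdv}, the asymptotic variance of a regular estimator is at least the supremum of the squared derivative divided by the information. On the $\sqrt n$ scale this is $W_P(\varphi)/f(\zeta_p)^2$. The pooled empirical quantile has asymptotic variance $V_P(\varphi)/f(\zeta_p)^2$ \citep{chen,jzm}.
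\end{proof}

Write $\widetilde P\sim_BP$ if $\widetilde P$ has a $P$-density with values in $[1/B,B]$. For large $k$, the corresponding strata of two such populations can be almost disjoint. Their pooled variances are nevertheless comparable.

\begin{lemma}\label{lem:stable}
If $\widetilde P\sim_BP$, then for every $k\ge2$,
\[
I_{\widetilde P}(\mu)\le B^3I_P(\mu),\qquad V_{\widetilde P}(\varphi)\le\kappa B^3W_P(\varphi)\le\kappa B^3V_P(\varphi).
\]
\end{lemma}

\begin{proof}
In \eqref{eq:I}, each of $dP$, $G$, $1-G$ and $dG$ changes by a factor of at most $B$. This proves the first inequality. Interchanging $P$ and $\widetilde P$ in it gives $W_{\widetilde P}\le B^3W_P$, and Theorem~\ref{thm:info} gives the rest.
\end{proof}

\subsection{A data-driven L-estimator on the pooled ordered sample}

With the weights \eqref{eq:weights}, let $\widehat\zeta_h=\sum_{i=1}^n\omega_{n,i}(h)Y^*_{(i)}$. The right bandwidth depends on the ranking quality, which we measure through the ramp $g_h(v)=\min\{1,(v-p+h)_+/(2h)\}$. For twins with $T=F(Y)$ and $T'=F(Y')$, put
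\[
S(h)=\E\{g_h(T)-g_h(T')\}^2 .
\]
Pairing consecutive cycles gives the estimate
\[
\widehat S(h)=\frac1{k\lfloor m/2\rfloor}\sum_{r=1}^k\sum_{j=1}^{\lfloor m/2\rfloor}
\bigl\{g_h(\widehat F_n(Y_{[r]\,2j-1}))-g_h(\widehat F_n(Y_{[r]\,2j}))\bigr\}^2 .
\]
Let $h_0=n^{-2/(2s+1)}$ and $\mathcal H=\{2^ih_0:i=0,1,\ldots\}$. The proposed estimator is
\begin{equation}\label{eq:est}
\widehat\zeta=\widehat\zeta_{\widehat h},\qquad
\widehat h=\min\{h\in\mathcal H:\ \widehat S(2h)\le nh^{2s}\}.
\end{equation}
It does not use the values of the concomitant, and it uses the labels only to choose $\widehat h$.

Fix $\delta\in(0,1/2]$ and $M\ge2$, and put $d=\delta/(2M)$. We impose the following condition.
\begin{itemize}
\item[(A1)] $F$ is continuous and $\E Y^4\le M$. On $[\zeta_p-\delta,\zeta_p+\delta]$ it has $s$ continuous derivatives, with $F'\ge1/M$ and $|F^{(j)}|\le M$ for $1\le j\le s$.
\end{itemize}
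From here on, $c$, $C$ and $n_0$ denote positive constants that depend only on $p,s,K,\delta,M$, and on the numbers $B$ and $\Lambda$ fixed in Section~\ref{sec:minimax}. They never depend on $m$ or $k$, or in any other way on the ranking. The symbol $\asymp$ means equality up to such constants. Under (A1), $|\zeta_p|\le C$, and the first $s$ derivatives of $Q$ are bounded by $C$ on $[p-d,p+d]$.

\begin{theorem}\label{thm:upper}
Assume {\rm(A1)}, let the ranking be consistent, and let $n\ge n_0$. If $b\ge h_0$ and $S(h)\le nb^{2s}$ for all $h\in[b,d]$, then
\[
\E(\widehat\zeta-\zeta_p)^2\le Cb^{2s}.
\]
In particular, the mean squared error is at most $C/n$ for every consistent ranking.
\end{theorem}

\begin{proof}
Since $S\le1$, the value $b=n^{-1/(2s)}$ always satisfies the hypothesis, so we may assume $b\le n^{-1/(2s)}$. We consider only $h\in\mathcal H$ with $h\le8b$, and take $n_0$ large enough that $4h\le d$.

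\emph{Step 1: a good event.} Let $H_n$ denote both the empirical CDF and the empirical measure of the variables $T_{[r]j}=F(Y_{[r]j})$. Put $e(v)=H_n(v)-v$, which has mean zero by \eqref{eq:consistent}. Define $\widetilde S$ as $\widehat S$ with $F$ in place of $\widehat F_n$, and let $\eta=(\log n)^2/n$. Let $\Omega$ be the event that $\sup|e|\le h_0/2$ and
\[
\tfrac12|J|-\eta\le H_n(J)\le2|J|+\eta,\qquad
\tfrac12S(\ell)-\eta\le\widetilde S(\ell)\le2S(\ell)+\eta
\]
for all intervals $J\subset[0,1]$ and all $\ell\in\mathcal H\cap(0,1]$. Each of $H_n(J)$ and $\widetilde S(\ell)$ is an average of at least $n/3$ independent variables in $[0,1]$. Apply Bernstein's inequality to $\widetilde S(\ell)$ and to the intervals with endpoints in $n^{-1}\mathbb Z$, and extend to all intervals by monotonicity. Since $h_0\ge n^{-2/5}$, this gives $\Pr(\Omega^c)\le Cn^2e^{-c(\log n)^2}$.

We always have $|\widehat\zeta|\le\|K\|_1\max_i|Y^*_{(i)}|$, so $\E\widehat\zeta^{\,4}\le Cn$. By the Cauchy--Schwarz inequality, $\Omega^c$ contributes at most $Cn^{-2}\le Cb^{2s}$ to the risk.

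\emph{Step 2: a fixed bandwidth.} Let $\mathcal K(v)=\int_{-\infty}^vK_h(u-p)\,du$, so that $\widehat\zeta_h=\int Q\,d(\mathcal K\circ H_n)$. On $\Omega$, $\mathcal K(H_n(v))$ equals $0$ for $v\le p-h$ and $1$ for $v\ge p+h$. Integration by parts and Taylor's formula give, on $\Omega$,
\begin{align*}
\widehat\zeta_h-\int Q\,d\mathcal K&=-\int_{p-h}^{p+h}\{\mathcal K(H_n(v))-\mathcal K(v)\}Q'(v)\,dv\\
&=-\int_{p-h}^{p+h}K_h(v-p)Q'(v)e(v)\,dv+\mathcal R,
\end{align*}
where $|\mathcal R|\le Ch^{-2}\int_{p-h}^{p+h}e(v)^2\,dv$. The moment conditions on $K$ give $|\int Q\,d\mathcal K-\zeta_p|\le Ch^s$.

The linear term is the centred pooled average of $\varphi(T)$, where $\varphi'(v)=K_h(v-p)Q'(v)$. Since $|\varphi'|\le Cg_h'$, its second moment is at most $CS(h)/n$ by \eqref{eq:V}.

For the remainder, let $\sigma_v^2=n\Var\,e(v)=\frac12\E|\one\{T\le v\}-\one\{T'\le v\}|$. Then
\[
\E e(v)^4\le\frac{3\sigma_v^4}{n^2}+\frac{\sigma_v^2}{n^3},\qquad
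\int_{p-h}^{p+h}\sigma_v^2\,dv=h\,\E|g_h(T)-g_h(T')|\le h\sqrt{S(h)} .
\]
Thus $\{\E e(v)^4\}^{1/2}\le C(\sigma_v^2/n+n^{-2})$, and Minkowski's inequality gives $\E[\mathcal R^2\one_\Omega]\le C\{S(h)/(nh)^2+1/(n^4h^2)\}$. As $nh^2\ge1$ and $h^{2s}\ge n^{-2}$, we conclude that
\begin{equation}\label{eq:fixedh}
\E[(\widehat\zeta_h-\zeta_p)^2\one_\Omega]\le C\{h^{2s}+S(h)/n\}.
\end{equation}

\emph{Step 3: the selected bandwidth.} For $v<v'$ put $q_h=g_h(v')-g_h(v)$ and $\widehat q=g_{2h}(H_n(v'))-g_{2h}(H_n(v))$. On $\Omega$,
\[
[H_n(p-h),H_n(p+h)]\subset[p-2h,p+2h]\subset[H_n(p-4h),H_n(p+4h)] .
\]
Intersecting these intervals with $[H_n(v),H_n(v')]$ and taking lengths gives
\[
H_n\bigl((v,v']\cap(p-h,p+h]\bigr)\le4h\widehat q\le H_n\bigl((v,v']\cap(p-4h,p+4h]\bigr).
\]
Hence $q_h\le4\widehat q+\eta/h$ and $\widehat q\le4q_{4h}+\eta/h$. Square these inequalities and average over the pairs. Since $\eta+\eta^2/h^2=o(nh^{2s})$ uniformly in $h\ge h_0$, we obtain, on $\Omega$ and for $n\ge n_0$,
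\[
S(h)\le64\widehat S(2h)+nh^{2s},\qquad \widehat S(2h)\le64S(4h)+\tfrac12nh^{2s}.
\]
The grid point $h\in[4b,8b)$ has $S(4h)\le nb^{2s}\le nh^{2s}/256$, so it passes the test in \eqref{eq:est}. On $\Omega$, therefore, $\widehat h$ lies in the nonrandom set
\[
\{h\in\mathcal H:\ h\le8b,\ S(h)\le65nh^{2s}\}.
\]
For each $h$ in this set the right side of \eqref{eq:fixedh} is at most $Ch^{2s}$. Summing this geometric series gives $Cb^{2s}$.
\end{proof}

\subsection{The minimax risk under imperfect ranking}\label{sec:minimax}

Let $P_0$ be a reference law. We assume throughout that its response CDF $F_0$ satisfies (A1) with $(2\delta,M/2)$ in place of $(\delta,M)$, and we write $\zeta_0$ for its $p$th quantile. Fix $B>1$ and define
\[
\mathcal P=\{P:\ P\sim_BP_0\text{ and (A1) holds}\},\qquad
R_{m,k}(P_0)=\inf_{\widetilde\zeta}\sup_{P\in\mathcal P}\E_P(\widetilde\zeta-\zeta_p)^2 .
\]
The infimum is over all estimators, and they may depend on $P_0$. If $P_0$ ranks perfectly, so does every member of $\mathcal P$.

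Let $P^{(t)}$ be the law of $(X+t,Y+t)$ under $P_0$. Our condition on the ranking is that its behaviour does not change abruptly along the response axis.
\begin{itemize}
\item[(A2)] For some $\Lambda\ge1$, $P^{(t)}\sim_\Lambda P_0$ whenever $|t|\le1$.
\end{itemize}
For example, let $X=Y+\varepsilon$ with $\varepsilon$ independent of $Y$, and let the log-density of $Y$ be Lipschitz. Then (A2) holds with the same $\Lambda$ for \emph{every} distribution of $\varepsilon$, including discrete, heavy-tailed and degenerate ones.

For twins under $P_0$, let $Y_-=\min(Y,Y')$, $Y_+=\max(Y,Y')$ and $\Delta=Y_+-Y_-$. Let $\mathcal E$ be the event that $[Y_-,Y_+]$ meets $[\zeta_0-1,\zeta_0+1]$, and put
\[
D(h)=\E_0\bigl[\one_{\mathcal E}\min(1,\Delta,\Delta^2/h)\bigr],\qquad0<h\le1 .
\]

\begin{theorem}\label{thm:minimax}
Assume {\rm(A2)}. For all $m,k\ge2$ with $n=mk\ge n_0$,
\[
R_{m,k}(P_0)\ \asymp\ \sup_{P\in\mathcal P}\E_P(\widehat\zeta-\zeta_p)^2\ \asymp\ \min_{0<h\le1}\Bigl\{h^{2s}+\frac{D(h)}n\Bigr\},
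\]
where $\widehat\zeta$ is the L-estimator \eqref{eq:est}, which does not depend on $P_0$.
\end{theorem}

We use Le Cam's two-point method \citep[Chapter 2]{tsybakov} in the following form, which does not require (A2).

\begin{lemma}\label{lem:two}
Let $\mu$ be a perturbation of $P_0$, and suppose that $\Gamma(y)=\mu(Y\le y)$ has $s$ continuous derivatives. If $|d\mu/dP_0|\le C$, $nI_{P_0}(\mu)\le C$ and $|\Gamma^{(j)}|\le C$ for $0\le j\le s$, then $R_{m,k}(P_0)\ge c\,\Gamma(\zeta_0)^2$.
\end{lemma}

\begin{proof}
After multiplying $\mu$ by a small constant, we may assume that $P_1=P_0+\mu$ belongs to $\mathcal P$, that its quantile $\zeta_1$ is within $\delta$ of $\zeta_0$, that $|d\mu/dP_0|\le1/2$ and that $nI_{P_0}(\mu)\le1/8$. Its response CDF equals $p+\Gamma(\zeta_0)$ at $\zeta_0$, so $|\zeta_1-\zeta_0|\ge|\Gamma(\zeta_0)|/M$.

Let $\pi_\theta$ be the density of the labelled sample under $P_0+\theta\mu$, for $0\le\theta\le1$. By Lemma~\ref{lem:stable} with $B=2$, its Fisher information is at most $1$. Integrating $\partial_\theta\sqrt{\pi_\theta}$ gives $\|\sqrt{\pi_1}-\sqrt{\pi_0}\|_2\le1/2$, and hence $\int\min(\pi_0,\pi_1)\ge1/2$. The risks of any estimator at $P_0$ and $P_1$ therefore add up to at least $(\zeta_1-\zeta_0)^2/4$.
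\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The function $D$ is positive, continuous, nonincreasing and at most $1$. There is thus a unique $h_n\le n^{-1/(2s)}$ with $D(h_n)=nh_n^{2s}$, and the minimum in the theorem lies between $h_n^{2s}$ and $2h_n^{2s}$.

\emph{Step 1: a lower bound on $h_n$.} Stirling's formula gives $\|\beta_r\|_\infty\le Ck/\sqrt{\min(r,k+1-r)}$, so $k^{-1}\sum_r\|\beta_r\|_\infty\le C\sqrt k$. Conditioning on the rank and on $Y$, we find that $|Y-\zeta_0|\le\delta$ and $\Delta\le x$ hold together with probability at most $Cx\sqrt k$, for $x\le\delta$. The event $|Y-\zeta_0|\le\delta$ has probability at least $c$ and implies $\mathcal E$. So $\mathcal E\cap\{\Delta\ge ck^{-1/2}\}$ has probability at least $c$. Since $k\le n$ and $h_0\ge n^{-1/2}$, it follows that $D(h_0)\ge c/(nh_0)=cnh_0^{2s}$. By monotonicity of $D$,
\begin{equation}\label{eq:floor}
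h_n\ge ch_0,\qquad\text{and hence}\qquad nh_n^s\ge c .
\end{equation}

\emph{Step 2: the upper bound.} Let $P\in\mathcal P$, $h\le d$ and $\varphi=g_h\circ F$. This function increases from $0$ to $1$ within $[\zeta_p-1/2,\zeta_p+1/2]$, with slope at most $M/(2h)$. Let $J$ be the interval of length $1$ centred at $\zeta_p-\zeta_0$. For $t\in J$ we have $|t|\le C$, so iterating (A2) gives $P\sim_CP^{(t)}$. By Lemma~\ref{lem:stable},
\[
S(h)=2V_P(\varphi)\le C\int_JV_{P^{(t)}}(\varphi)\,dt\le C\,\E_0\int_J\{\varphi(Y_++t)-\varphi(Y_-+t)\}^2\,dt .
\]
For $t\in J$ the difference in braces vanishes off $\mathcal E$. It is nonnegative, it is at most $\min\{1,M\Delta/(2h)\}$, and its integral over $t\in\mathbb R$ equals $\Delta$. The inner integral is therefore at most $C\one_{\mathcal E}\min(1,\Delta,\Delta^2/h)$, and $S(h)\le CD(h)$. By \eqref{eq:floor}, Theorem~\ref{thm:upper} applies with $b=Ch_n$ and bounds the risk of $\widehat\zeta$ by $Ch_n^{2s}$.

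\emph{Step 3: a perturbation that is hard to detect.} We move probability from the larger twin to the smaller one. Theorem~\ref{thm:info} will show that such a move carries little information, and averaging it over translations will make its effect on $F$ smooth.

Write $h=h_n$ and $D=D(h_n)$. Let $\xi$ be the point of $[Y_-,Y_+]$ nearest to $\zeta_0$, so that $\mathcal E=\{|\xi-\zeta_0|\le1\}$. Put $\gamma=\min(1,\Delta/h)$ and $\ell=\min\{1,\max(h,\Delta)\}$. Checking the cases $\Delta\le h$, $h<\Delta\le1$ and $\Delta>1$ shows that
\begin{equation}\label{eq:cases}
\gamma^2\ell=\gamma\min(\Delta,\ell)=\min(1,\Delta,\Delta^2/h).
\end{equation}
Fix an infinitely differentiable $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
\[
w_t=\one_{\mathcal E}\operatorname{sign}(Y'-Y)\,\gamma\,\chi\Bigl(\frac{\xi+t-\zeta_0}{\ell}\Bigr),\qquad
\nu(\cdot)=\int\E_0\bigl[w_t\one\{(X+t,Y+t)\in\cdot\}\bigr]\,dt .
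\]
The variable $w_t$ changes sign when the twins are interchanged, is bounded by $1$ in absolute value, and vanishes for $|t|>3$. Hence $\nu$ has total mass zero, and $|d\nu/dP_0|\le6\Lambda^3$ by (A2). By \eqref{eq:cases}, $\int\E_0w_t^2\,dt\le4D$. For $\varphi\in L^2(P_0)$, antisymmetry gives
\[
\int\varphi\,d\nu=\frac12\int_{-3}^3\E_0\bigl[w_t\{\varphi(X+t,Y+t)-\varphi(X'+t,Y'+t)\}\bigr]\,dt .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem:stable} then yield
\[
\Bigl(\int\varphi\,d\nu\Bigr)^2\le2D\int_{-3}^3V_{P^{(t)}}(\varphi)\,dt\le CD\,W_{P_0}(\varphi).
\]
By \eqref{eq:dual}, $I_{P_0}(\nu)\le CD$.

\emph{Step 4: its effect on the quantile.} Take $\varphi=\one\{Y\le y\}$ in the antisymmetry identity and substitute $z=\xi+t$. This gives
\[
N(y):=\nu(Y\le y)=\frac12\,\E_0\Bigl[\one_{\mathcal E}\,\gamma\int_{y-(Y_+-\xi)}^{y+(\xi-Y_-)}\chi\Bigl(\frac{z-\zeta_0}{\ell}\Bigr)dz\Bigr].
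\]
The interval of integration contains $y$ and has length $\Delta$. At $y=\zeta_0$ the integral is therefore at least $\min(\Delta,\ell)$. Its $j$th derivative in $y$ is the integral of $\ell^{-j}\chi^{(j)}((z-\zeta_0)/\ell)$ over the same interval, which is at most $Ch^{-j}\min(\Delta,\ell)$ in absolute value. By \eqref{eq:cases} and dominated convergence, $N$ has $s$ continuous derivatives, and
\[
N(\zeta_0)\ge D/2,\qquad |N^{(j)}|\le Ch^{-j}D\quad(0\le j\le s).
\]
Now let $\mu=(h^s/D)\nu$. Since $h^s/D=1/(nh^s)$, \eqref{eq:floor} gives $|d\mu/dP_0|\le C$. Also $nI_{P_0}(\mu)\le Cnh^{2s}/D=C$. The function $\Gamma=(h^s/D)N$ satisfies $|\Gamma^{(j)}|\le Ch^{s-j}\le C$ and $\Gamma(\zeta_0)\ge h^s/2$. Lemma~\ref{lem:two} gives $R_{m,k}(P_0)\ge ch_n^{2s}$.
\end{proof}

\begin{remark}
Condition {\rm(A2)} excludes very light tails, but it is needed only on some scale. Suppose that the measured response is $\Psi(Y)$, where $\Psi$ is fixed, has $s$ continuous derivatives, and satisfies $\Psi'>0$ and $\E_0\Psi(Y)^4<\infty$. Then $S(h)$ is unchanged, {\rm(A1)} holds with other constants, and the separation in Lemma~\ref{lem:two} changes by a bounded factor. Theorem~\ref{thm:minimax} therefore remains true, with constants that also depend on $\Psi$.
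\end{remark}

\section{Comparisons in Standard Ranking Models}\label{sec5}

The simulations of \citet{jzm} use the concomitant
\begin{equation}\label{eq:conc}
X=\rho\,\frac{Y-\E Y}{\sqrt{\Var\,Y}}+\sqrt{1-\rho^2}\,\varepsilon,\qquad\varepsilon\sim N(0,1)\text{ independent of }Y,
\end{equation}
with normal, exponential and Weibull parents. In this model the risk can be made explicit. The next result does not require (A2), and it covers all three parents.

\begin{theorem}\label{thm:rates}
Let $P_0$ be given by \eqref{eq:conc}, where $F_0$ is as in Section~\ref{sec:minimax} and has a density $f_0\le M$. Put $\tau^2=k^{-1}+1-\rho^2$. Uniformly in $\rho\in(0,1]$ and in $m,k\ge2$ with $n\ge n_0$,
\[
R_{m,k}(P_0)\ \asymp\ \sup_{P\in\mathcal P}\E_P(\widehat\zeta-\zeta_p)^2\ \asymp\
\min\Bigl\{\frac\tau n,\ \Bigl(\frac{\tau^2}n\Bigr)^{2s/(2s+1)}\Bigr\}.
\]
\end{theorem}

\begin{proof}
After an increasing affine change of $X$, we have $X=Y+\sigma\varepsilon$ with $\min(1,\sigma^2)\asymp1-\rho^2$. We may therefore redefine $\tau$ as $\min\{d,\max(k^{-1/2},\sigma)\}$. Let $b$ solve $nb^{2s}\max(b,\tau)=\tau^2$. Then $b^{2s}$ is the minimum in the statement and $b\le n^{-1/(2s)}$. Also $b\ge ch_0$, because $\tau\ge cn^{-1/2}$ and $s\ge2$.

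\emph{Upper bound.} By Theorem~\ref{thm:upper}, it suffices to show that $S(h)\le C\tau^2/\ell$ for $P\in\mathcal P$ and $h\le d$, where $\ell=\max(h,\tau)$. This is trivial if $\tau=d$, so let $\tau<d$. Put $\varphi=g_h\circ F$ and $\psi=g_\ell\circ F$, and note that $\int(\psi')^2\le C/\ell$. By Lemma~\ref{lem:stable},
\[
S(h)\le C\bigl[\E_0\{\varphi(Y)-\psi(Y)\}^2+\E_0\{\psi(Y)-\psi(X)\}^2+V_{P_0}(\psi(X))\bigr].
\]
The first term is zero if $h\ge\tau$, and is at most $C\tau=C\tau^2/\ell$ otherwise. The second is at most $M\sigma^2\int(\psi')^2\le C\tau^2/\ell$.

For the third, $\psi'$ is supported within $\delta/2$ of $\zeta_p$, and $f_0\ge1/(BM)$ almost everywhere within $\delta$ of $\zeta_p$. As $\sigma\le\delta/2$, the density of $X$ under $P_0$ is at least $c$ on the support of $\psi'$. For any perturbation $\mu$ of $P_0$, integration by parts and \eqref{eq:I} give
\[
\Bigl(\int\psi(X)\,d\mu\Bigr)^2=\Bigl(\int\psi'(x)\,\mu(X\le x)\,dx\Bigr)^2\le\frac C{k\ell}\,I_{P_0}(\mu).
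\]
By Theorem~\ref{thm:info}, $V_{P_0}(\psi(X))\le C/(k\ell)\le C\tau^2/\ell$.

\emph{Lower bound.} Now let $\ell=\max(b,\tau)$, which is at most $d$ for $n\ge n_0$. Put $\Gamma(y)=b^s\chi((y-\zeta_0)/\ell)$, so that $|\Gamma^{(j)}|\le C$ for $0\le j\le s$. We construct a perturbation with $\mu(Y\le y)=\Gamma(y)$.

If $\sigma\le k^{-1/2}$, take $d\mu/dP_0=\Gamma'(Y)/f_0(Y)$. Then $\mu(X\le x)=\E\,\Gamma(x-\sigma\varepsilon)$. Let $q(x)$ be the probability that $x-\sigma\varepsilon$ lies in the support of $\Gamma$. On that support $c\le F_0\le1-c$, so $G(x)\{1-G(x)\}\ge cq(x)$. Moreover $\mu(X\le x)^2\le q(x)\,\E\,\Gamma^2(x-\sigma\varepsilon)$ and $G'\le M$. The second term of \eqref{eq:I} is thus at most $Ck\int\Gamma^2$, and $k\le\tau^{-2}$.

If $\sigma>k^{-1/2}$, put $\chi_0=\chi/\int\chi$ and let $\mu$ have Lebesgue density
\[
\frac\partial{\partial y}\Bigl\{\Gamma(y)\,\frac1\sigma\,\chi_0\Bigl(\frac{x-y}\sigma\Bigr)\Bigr\}.
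\]
Its $X$-marginal is zero, so the second term of \eqref{eq:I} vanishes. The normal density is bounded below on $[-2,2]$, so $|d\mu/dP_0|\le C\{|\Gamma'(Y)|+|\Gamma(Y)|/\sigma\}$, and $\sigma\ge\tau$.

In both cases
\[
I_{P_0}(\mu)\le C\int\Bigl\{(\Gamma')^2+\frac{\Gamma^2}{\tau^2}\Bigr\}\le\frac{Cb^{2s}\ell}{\tau^2}=\frac Cn,\qquad
\Bigl|\frac{d\mu}{dP_0}\Bigr|\le\frac{Cb^s}\tau\le\frac C{\sqrt{n\tau}}\le C .
\]
Lemma~\ref{lem:two} gives $R_{m,k}(P_0)\ge cb^{2s}$.
\end{proof}

The two expressions in Theorem~\ref{thm:rates} cross at $n\tau^{2s-1}=1$. Smoothness improves the order $\tau/n$ exactly when $n\tau^{2s-1}\to0$, which requires both large sets and accurate ranking. Under perfect ranking the condition is $m=o(k^{s-3/2})$.

The pooled empirical quantile does not share this improvement. Under perfect ranking, let $x=(n\sqrt k)^{-1/2}$ and $v=p+x$. The count $nH_n(v)$ is a sum of independent indicators, with mean $np+nx$ and variance $n\,\E|N_1-N_2|/(2k)\ge cn/\sqrt k$, where $N_1$ and $N_2$ are independent Binomial$(k,v)$ variables. Thus $nx$ is at most $C$ standard deviations, and the Berry--Esseen theorem gives $\Pr\{H_n(v)<p\}\ge c$ for $n\ge n_0$. The empirical quantile consequently has mean squared error at least $c/(n\sqrt k)$. With $m$ fixed this is of order $n^{-3/2}$. The L-estimator \eqref{eq:est} attains $n^{-4s/(2s+1)}$, which is $n^{-8/5}$ for $s=2$, and the exponent tends to $-2$ as $s$ increases.

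Theorem~\ref{thm:minimax} also gives the cost of occasional gross errors. Let $F_0$ be logistic. Let $X=Y$ with probability $1-\alpha$, where $\alpha\le1/2$, and let $X$ be an independent logistic variable otherwise. Then (A2) holds with $\Lambda=e^2$. The twin responses are distributed as under perfect ranking with probability $(1-\alpha)^2$, and are independent draws from $F_0$ otherwise. Hence $D(h)$ has the order of $\alpha$ plus its value under perfect ranking, and
\[
R_{m,k}(P_0)\asymp\frac\alpha n+\min\Bigl\{\frac1{n\sqrt k},\ (nk)^{-2s/(2s+1)}\Bigr\}.
\]

For the small sets used in most applications, Corollary~\ref{cor:fixed} is the relevant comparison. Table~\ref{tab:kappa} lists its constants. For $k=3$ and $k=5$, no regular estimator can improve the asymptotic efficiency of the pooled empirical quantile by more than $20\%$ and $24\%$, respectively, whatever the concomitant.

\begin{table}[ht]
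\centering
\caption{The largest possible ratio $\kappa_k$ of the pooled variance to the information bound.}\label{tab:kappa}
\medskip
\begin{tabular}{lcccccc}
\toprule
$k$ & 2 & 3 & 4 & 5 & 6 & $\infty$\\
\midrule
Exact & $7/6$ & $6/5$ & $17/14$ & $26/21$ & $629/504$ & $\kappa$\\
Decimal & 1.167 & 1.200 & 1.214 & 1.238 & 1.248 & 1.298\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec6}

The order of the minimax risk for a quantile is determined by the distance between two units that receive the same judgment rank. The set size and the ranking errors matter only through the function $D$. An L-estimator of the pooled sample attains this risk, and it needs the rank labels only to choose its bandwidth. At a fixed set size, no regular estimator is as much as $30\%$ more efficient asymptotically than the pooled empirical quantile. With large sets and accurate ranking, the gain from L-estimation is unbounded.

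Several questions remain. The constants in Theorems~\ref{thm:upper}--\ref{thm:rates} are not sharp, and the bandwidth rule has not been tuned for small samples. The constant $\kappa_k$ is sharp over all functions $\varphi$, but a smaller one may hold for the indicator functions that arise with quantiles. The estimator adapts to the ranking but takes the smoothness $s$ as given. Finally, the lower bounds concern balanced designs in which nothing is recorded about the unmeasured units. Designs aimed at one quantile, or designs that retain all concomitant values, need a separate analysis.

\end{document}
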